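\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\ma}{\mathsf{Max}}
\newcommand{\mi}{\mathsf{Min}}
\newcommand{\rwd}{\mathsf{rwd}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\Supp}{\mathsf{Supp}}
\newcommand{\MeanInf}{\mathsf{MeanInf}}
\newcommand{\MeanSup}{\mathsf{MeanSup}}
\newcommand{\lo}{\mathit{lo}}
\newcommand{\hi}{\mathit{hi}}
\newcommand{\AER}{\forall\exists\R}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\poly}{poly}
\newcommand{\step}[1]{\par\smallskip\noindent{\em #1.}\ }
\newcommand{\head}[1]{\par\smallskip\noindent{\bf #1.}\ }

\begin{document}
\sloppy

\title{\bf Concurrent Stochastic Games with Generalized Mean-Payoff Objectives under Finite Public Memory}
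\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Concurrent stochastic games model a controller and an adversary that move
simultaneously, and whose actions need not be observed. We ask whether the
controller can satisfy a conjunction of mean-payoff conditions with a given
probability using finite memory. The size of the memory is not bounded in advance,
its updates may be randomized, and its content is visible to the adversary.
Chatterjee and Doyen showed that finite-memory synthesis is coNP-complete for
turn-based games with observed actions, using that memoryless adversaries suffice.
That property fails as soon as actions are hidden.
We prove a replacement that holds in all finite concurrent games: it suffices for
the adversary to fix, at each state, one total order on reward vectors.
We deduce that the problem is decidable, and complete for the
$\forall\exists$-fragment of the theory of the reals, hence in PSPACE.
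Doubly exponential memory is sufficient and, in general, necessary.
Both lower bounds use unobserved actions.
Finally, the controller wins almost surely with finite memory exactly when some
strategy, possibly with infinite memory, keeps the expected loss uniformly bounded
after every history.
\end{abstract}

\section{Introduction}

A controller for a reactive system usually has to meet several long-run
requirements together, on throughput, delay and energy for example, and it has to
be a finite device. Chatterjee and Doyen~\cite{CD16} showed how to decide whether
such a controller exists when controller and environment take turns and see each
other's moves. Neither assumption holds for components that act synchronously, or
for a plant whose transition probabilities are only known to lie in a range.
This paper removes both.

\step{Concurrent stochastic games}
In Shapley's model~\cite{Sha53}, players $\ma$ and $\mi$ choose actions
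simultaneously, and the two actions determine the distribution of the next state.
We let $\ma$ observe the states only. Since a state can record any information
about the last pair of actions, this covers observed, partly observed and hidden
actions. In particular it covers turn-based games, and Markov decision processes
(MDPs) in which an adversary secretly picks the transition probabilities from
polytopes with given vertices.

\step{Computational questions}
Each state carries a vector of rewards. A \emph{generalized mean-payoff objective}
requires a nonnegative long-run average in every dimension. The basic problem is
whether a finite-memory strategy of $\ma$ guarantees this objective with probability
at least~$\alpha$. Throughout the paper, memory updates may be randomized, as
in~\cite{BKTW15}, and the memory is \emph{public}, that is, visible to~$\mi$, as
in~\cite{HIN25}. (In~\cite{CD16} the updates are deterministic, which makes the
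memory public automatically.)

\step{Previous results}
\begin{enumerate}
\item \emph{Turn-based games.} The problem is coNP-complete for deterministic
games~\cite{VCDHRR15} and for stochastic games with observed actions~\cite{CD16}.
Both upper bounds guess a memoryless strategy of~$\mi$. In deterministic games the
problem is equivalent to solving a multi-dimensional energy game~\cite{VCDHRR15}.
\item \emph{Concurrent games, one objective.} Chatterjee and
Ibsen-Jensen~\cite{CI15} decide whether finite-memory strategies can bring the mean
payoff arbitrarily close to the largest reward. Asadi and Chatterjee~\cite{AC26}
study exact values under unrestricted strategies.
\item \emph{Concurrent games, bounded memory.} Bose, Ibsen-Jensen and
Totzke~\cite{BIT24} treat strategies whose memory bound is part of the input.
\end{enumerate}
To our knowledge, decidability was not known for several dimensions in concurrent
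games, even with $\alpha=1$ and observed actions. The difficulty is that a
controller selects finitely many mixed actions out of a continuum, with no evident
bound on their number, and must meet the thresholds exactly.

\step{Our contributions}
For finite concurrent games and finite public memory with randomized updates, we
prove the following.
\begin{enumerate}
\item \emph{Half-memoryless result} (Theorem~\ref{thm:main}). An \emph{order
profile} assigns to each state a total order on reward vectors. Player $\ma$ can
guarantee probability $\alpha$ if and only if every profile is answered by a
memoryless \emph{plan} of value at least $\alpha$. The finite-memory value is a
minimum over profiles. Ordinary memoryless strategies of $\mi$ are not enough, even
in turn-based games, if actions are hidden (Example~\ref{ex:coins}).
\item \emph{Complexity} (Theorem~\ref{thm:complexity}). The basic problem, its case
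$\alpha=1$, and the comparison of the value with a threshold are
$\AER$-complete, and so in PSPACE.
\item \emph{Memory} (Theorem~\ref{thm:memory}). If finite memory suffices, then
doubly exponential memory suffices. This much can be necessary with three
dimensions.
\item \emph{Energy characterization} (Theorem~\ref{thm:deficit}). Player $\ma$ wins
almost surely with finite memory if and only if some strategy, with finite or
infinite memory, has uniformly bounded expected loss after every history and up to
every bounded stopping time.
\end{enumerate}
The lower bounds in 2 and 3 use games whose states record the actions of neither
player. The other statements hold whatever is recorded.

\step{Key technical insights}
A finite-memory strategy attaches a credit vector to each memory state, and an order
picks out the memory state with the least credit. This gives a plan for every
profile. Conversely, the space of orders is compact, and each plan answers an
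\emph{open} set of profiles although its inequalities are not strict. So finitely
many plans answer all profiles. We merge them into one strategy, a state at a time,
by taking Minkowski sums of polytopes of credits.

\step{Related works}
Several ingredients have ancestors. Adversaries that choose a lexicographic order at
each vertex appear in the perfect half space games of Colcombet, Jurdzi\'nski,
Lazi\'c and Schmitz~\cite{CJLS17}, for deterministic turn-based energy games.
Our merging step is a geometric form of the edge induction of~\cite{GK23,CD16}; its
memory cost in turn-based games is discussed in~\cite{DM26}. Sets of vectors that
sustain themselves go back to Abreu, Pearce and Stacchetti~\cite{APS90}. Expected
energy, and vertices of polytopes as randomly updated memory, are used
in~\cite{BKTW15}. For repeated games, our problem is an exact finite-state version
of Blackwell's approachability~\cite{Bla56}. Lehrer and Solan~\cite{LS09} treat the
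version with an arbitrarily small error, and~\cite{MP13,San18} obtain bounded loss
when finitely many actions serve all directions. Approachability with unrestricted
strategies in a class of absorbing games is studied in~\cite{FLP18}.

\section{Definitions}

\head{Concurrent stochastic games}
We write $\Delta(X)$ for the set of probability distributions on $X$, and $\Supp$ for
the support. A \emph{game} $\GG$ consists of finite nonempty sets $S$ of states, $A$
of actions of $\ma$ and $B$ of actions of $\mi$, a transition function
$\delta:S\times A\times B\to\Delta(S)$, and rewards $\rwd:S\to\R^k$. We let $n=|S|$.
For $x\in\Delta(A)$ and a scalar or vector function $g$ on $S$, put
\[
\delta(s,x,b)=\sum_{a}x(a)\,\delta(s,a,b),\qquad
\E_{s,x,b}[g]=\sum_t\delta(s,x,b)(t)\,g(t).
\]
Between vectors, $\le$ is componentwise. In complexity and memory bounds, the input
numbers are rationals written in binary.

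\head{Strategies}
A \emph{strategy} $\sigma$ of $\ma$ consists of a countable memory set $M$, an initial
memory $m_0$, a next-action function $\sigma_n:S\times M\to\Delta(A)$, and an update
function $\sigma_u:S\times M\times S\to\Delta(M)$. It is \emph{finite-memory} if $M$
is finite. It induces an MDP $\GG_\sigma$ for $\mi$ on the pairs $S\times M$: action
$b$ leads from $q=(s,m)$ to $(t,m')$ with probability
\[
\delta_\sigma(q,b)(t,m')=\delta(s,\sigma_n(q),b)(t)\cdot\sigma_u(q,t)(m').
\]
Player $\mi$ may use any history-dependent randomized strategy $\pi$ in $\GG_\sigma$.
This defines a probability measure $\mathbb P^{\sigma,\pi}_q$ on the plays from $q$.

\head{Objectives and values}
The objective $\MeanInf$ is the set of plays whose states $s_0s_1\cdots$ satisfy
\[
\liminf_{T\to\infty}\frac1T\sum_{i<T}\rwd_j(s_i)\ge0\qquad\text{for } j=1,\dots,k.
\]
With $\limsup$ we obtain the larger set $\MeanSup$. For either objective $\Omega$, the
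\emph{value of $\sigma$} at $s$ is
$\inf_\pi\mathbb P^{\sigma,\pi}_{(s,m_0)}(\Omega)$. The \emph{finite-memory value}
$\val^{FM}(s)$ is its supremum over finite-memory strategies. By
Theorem~\ref{thm:main}, it is the same for both objectives.

\head{Value problems}
Given a game, a state $s_0$ and a threshold $\alpha$, the \emph{value-strategy
problem} asks whether some finite-memory strategy has value at least $\alpha$ at
$s_0$. The \emph{almost-sure problem} is the case $\alpha=1$. The \emph{value problem}
asks whether $\val^{FM}(s_0)\ge\alpha$. The class $\AER$ consists of the problems that
reduce in polynomial time to the truth of a sentence
$\forall y\,\exists z\,\varphi(y,z)$ over the ordered field $\R$, where $y,z$ are tuples
and $\varphi$ is quantifier-free. It is contained in PSPACE; see~\cite{SS24}.

\head{Orders}
An \emph{order} on a Euclidean space $V$ is a total order $\preceq$ that is preserved
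by translations and by multiplication by positive reals. A family $P$ of finite tuples
of vectors of $V$ \emph{covers} $V$ if, for every order, some tuple of $P$ has all its
vectors $\succeq0$. We collect some standard facts.

\begin{lemma}\label{lem:orders}
Let $V$ have dimension $k$.
\begin{enumerate}
\item The orders are exactly the lexicographic comparisons of
$(\lambda_1\cdot z,\dots,\lambda_k\cdot z)$, where $\lambda_1,\dots,\lambda_k$ is an
orthonormal basis. We call $\lambda_1$ the leading vector.
\item Every nonempty compact set $X$ has a least element $\min_\preceq X$. It is also
the least element of $\conv X$, and
$\min_\preceq(X+Y)=\min_\preceq X+\min_\preceq Y$. Every vertex of a polytope is its
least element for some order.
\item If $P$ covers $V$, then a finite subfamily of $P$ covers $V$.
\item Given $r$ vectors, classify the orders by which of these vectors are $\succeq0$.
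There are at most $(r+1)^k$ classes.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The set $\{z\mid z\succ0\}$ is convex and misses $0$, so some unit vector $\lambda_1$
has a nonnegative product with all its elements. By totality, $\lambda_1\cdot z>0$
implies $z\succ0$. Continue in $\lambda_1^\perp$.

(2) Minimize $\lambda_1,\dots,\lambda_k$ in turn. The two identities follow from the
definition of an order. A vertex is the unique minimizer of some linear form, which we
take as leading vector.

(3) Identify an order with the indicator function of $\{z\mid z\succeq0\}$. Each
instance of the axioms involves finitely many vectors, so the orders form a closed
subset of the compact space $\{0,1\}^V$. Each tuple defines an open subset.

(4) For small $\varepsilon>0$, the form $\sum_i\varepsilon^i\lambda_i$ gives each of the
$r$ vectors the same sign as the order does. So there are at most as many classes as
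regions in an arrangement of $r$ hyperplanes.
\end{proof}

\section{Half-Memoryless Result for Concurrent Games}

We first show that the criterion of~\cite{CD16}, namely that $\ma$ need only beat each
memoryless strategy of $\mi$, does not extend.

\begin{example}\label{ex:coins}
The players alternately toss a coin, and each time the player chooses whether heads has
probability $\frac13$ or $\frac23$. The outcome is recorded in the state, but the choice
is not. Heads gives reward $(1,-1)$ when tossed by $\mi$, and $(-1,1)$ when tossed by
$\ma$. All other rewards are zero. Against a memoryless strategy, $\ma$ wins almost
surely by using the same bias.

Now fix a finite-memory strategy $\sigma$. The edges of $\GG_\sigma$ do not depend on the
action of $\mi$. So the play almost surely reaches a bottom strongly connected component
$C$, on which both constant strategies of $\mi$ induce irreducible Markov chains. To match
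the constant bias $\frac13$, player $\ma$ must choose $\frac13$ throughout $C$. To match
$\frac23$, he must choose $\frac23$ throughout $C$. One of the two strategies therefore
defeats $\sigma$ almost surely in $C$, and the finite-memory value is $0$.
\end{example}

The proof in~\cite{CD16} lets $\ma$ react to the last action of $\mi$, although
strategies there formally read states only. The example shows that the result has to be
read with observed actions. We now define what takes the place of memoryless strategies
in general.

\step{Moves}
Let $v:S\to[0,1]$, to be thought of as a winning probability. An action $b$ is
\emph{level} for $(s,x)$ if $v(s)>0$ and $v(t)=v(s)$ for all $t\in\Supp\,\delta(s,x,b)$.
A \emph{$v$-move} at state $s$ with credit $c\in\R^k$ is a pair $(x,u)$, with
$x\in\Delta(A)$ and $u:S\to\R^k$, such that
\begin{align}
\E_{s,x,b}[v]&\ge v(s)&&\text{for all } b\in B,\tag{M1}\\
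\E_{s,x,b}[u]&\le c+\rwd(s)&&\text{for all $b$ that are level for $(s,x)$}.\tag{M2}
\end{align}
Thus $\ma$ adds the reward to his credit and distributes the result over the successors,
without gaining in expectation. If $v(s)=0$, every pair $(x,u)$ is a move.

\step{Plans and profiles}
A \emph{plan} consists of functions $v:S\to[0,1]$ and $c:S\to\R^k$ and, for each state
$s$, a $v$-move $(x_s,u_s)$ at $s$ with credit $c(s)$. A \emph{profile}
$\OO=(\preceq_s)_{s\in S}$ assigns an order on $\R^k$ to each state. The plan
\emph{answers} $\OO$ if
\[
u_s(t)\succeq_t c(t)\qquad\text{for all } s,t\in S.
\]
In words, each state $t$ has a single price $c(t)$, and every credit that arrives at $t$
must meet this price in the order chosen for $t$. Let $\val(\OO,s)$ be the supremum of
$v(s)$ over the plans that answer $\OO$. There is always such a plan with $v=0$.

\begin{theorem}\label{thm:main}
For every concurrent stochastic game, state $s_0$, threshold $\alpha$ and objective
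$\Omega\in\{\MeanInf,\MeanSup\}$, the following are equivalent.
\begin{enumerate}
\item Some finite-memory strategy (public memory, randomized updates) has value at least
$\alpha$ at $s_0$.
\item Every profile is answered by a plan with $v(s_0)\ge\alpha$.
\end{enumerate}
Moreover $\val^{FM}(s_0)=\min_\OO\val(\OO,s_0)$, and the minimum is attained.
\end{theorem}

\step{Significance of Theorem~\ref{thm:main}}
The first condition ranges over machines of all sizes. The second involves polynomially
many real numbers, and $\mi$ commits first. The theorem is thus a determinacy result in
which $\mi$ has an optimal choice that depends on the state only.

\step{Main steps of the proof}
Lemma~\ref{lem:credit} extracts credits from a strategy, which gives the implication
from 1 to 2. For the converse we work with polytopes of credits.
Lemma~\ref{lem:play} turns suitable polytopes into a strategy, and
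Lemmas~\ref{lem:merge} and~\ref{lem:build} construct them from finitely many plans.

\begin{lemma}\label{lem:credit}
Let $\sigma$ be a finite-memory strategy. Put
$U(q)=\inf_\pi\mathbb P^{\sigma,\pi}_q(\MeanSup)$,
\[
v(s)=\max_m U(s,m),\qquad Q=\{(s,m)\mid U(s,m)=v(s)>0\}.
\]
There is $\kappa:Q\to\R^k$ such that, for all $q=(s,m)\in Q$ and $b\in B$, with
$x=\sigma_n(q)$:
\begin{enumerate}
\item[(a)] $\E_{s,x,b}[v]\ge v(s)$;
\item[(b)] if $b$ is level for $(s,x)$, then $\Supp\,\delta_\sigma(q,b)\subseteq Q$ and
\begin{equation}\label{eq:credit}
\sum_{q'}\delta_\sigma(q,b)(q')\,\kappa(q')\le\kappa(q)+\rwd(s).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The objective does not depend on finite prefixes, and $\mi$ may start with $b$. Hence
\[
v(s)=U(q)\le\sum_{q'}\delta_\sigma(q,b)(q')\,U(q')\le\E_{s,x,b}[v].
\]
This is (a). If $b$ is level, the two ends are equal, so every $b$-successor of $q$ is in
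$Q$.

Suppose that the linear system~\eqref{eq:credit} has no solution in dimension $j$. By
Farkas' lemma there are weights $f(q,b)\ge0$, indexed by $q\in Q$ and level $b$, such that
$\mu(q)=\sum_bf(q,b)$ satisfies
\[
\mu(q')=\sum_{q,b}f(q,b)\,\delta_\sigma(q,b)(q')\quad(q'\in Q),\qquad
\sum_{(s,m)\in Q}\mu(s,m)\,\rwd_j(s)<0.
\]
Where $\mu(q)>0$, let $\mi$ play $b$ with probability $f(q,b)/\mu(q)$. Then $\mu$ is an
invariant measure of the resulting Markov chain. It is therefore a nonnegative combination
of the stationary distributions of recurrent classes contained in $Q$. One of these classes
has negative mean reward in dimension $j$. In that class $\MeanSup$ fails almost surely,
which contradicts $U>0$ on $Q$.
\end{proof}

A \emph{certificate} $(v,X)$ consists of $v:S\to[0,1]$ and a nonempty polytope
$X_s\subseteq\R^k$ for each state $s$. Its \emph{size} is the largest number of vertices
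of these polytopes. It \emph{passes} the order $\preceq$ at $s$ if there is a $v$-move
$(x,u)$ at $s$ with credit $\min_\preceq X_s$ such that $u(t)\in X_t$ for all $t$.

\begin{lemma}\label{lem:play}
If a certificate $(v,X)$ of size $H$ passes every order at every state, then some strategy
with $H$ memory states has value at least $v(s_0)$ at $s_0$ for $\MeanInf$.
\end{lemma}

\begin{proof}
\emph{The strategy.} At state $s$, the memory is the index of a vertex $c$ of $X_s$. By
Lemma~\ref{lem:orders}(2) we can fix a $v$-move $(x,u)$ at $s$ with credit $c$ and with
$u(t)\in X_t$ for all $t$. The strategy plays $x$. If the next state is $t$, it draws a
vertex of $X_t$ from a distribution with mean $u(t)$.

Fix a strategy of $\mi$. Let $s_i,c_i,b_i$ be the state, the vertex and the action of $\mi$
in round $i$, and let $\mathcal F_i$ be generated by these variables up to round $i$.

\step{Almost all rounds are level}
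By (M1), $v(s_i)$ is a submartingale with finitely many values. Almost surely it is
eventually equal to a constant $v_\infty$, and
$\mathbb P(v_\infty>0)\ge\E[v_\infty]\ge v(s_0)$. The strategy uses finitely many mixed
actions. So there is $\eta>0$ such that, whenever $v(s_i)>0$ and $b_i$ is not level,
$v(s_{i+1})\ne v(s_i)$ has conditional probability at least $\eta$. By the conditional
Borel--Cantelli lemma, almost surely there are only finitely many such rounds. Hence, almost
surely on $\{v_\infty>0\}$, all but finitely many $b_i$ are level.

\step{The mean payoff}
The vectors $\xi_i=c_{i+1}-\E[c_{i+1}\mid\mathcal F_i]$ are bounded martingale differences,
so their averages tend to $0$ almost surely. If $b_i$ is level, (M2) gives
$\rwd(s_i)\ge c_{i+1}-c_i-\xi_i$. The $c_i$ are bounded. Summing over $i$ shows that
$\MeanInf$ holds almost surely on $\{v_\infty>0\}$.
\end{proof}

The next lemma is the central step. It merges certificates that share the work at one
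state, and loses nothing at the other states.

\begin{lemma}\label{lem:merge}
Let $\hat s\in S$ and $H\ge2$, and let $K_s$ be a set of orders for each $s\ne\hat s$. Let
$(v^j,X^j)_{j\in J}$ be at most $H$ certificates of size at most $H$, with
$v^j(s_0)\ge\alpha$ for all $j$. Suppose that
\begin{itemize}
\item at each $s\neq\hat s$, every one of them passes every order in $K_s$, and
\item at $\hat s$, every order is passed by at least one of them.
\end{itemize}
Then there is a certificate $(v,X)$ of size at most $H^{5k}$, with $v(s_0)\ge\alpha$, that
passes every order at $\hat s$ and every order in $K_s$ at each $s\ne\hat s$.
\end{lemma}

\begin{proof}
\emph{Aligning the values.} Let $\theta=\min_jv^j(\hat s)$. If $\theta=0$, a certificate
that attains the minimum passes every order at $\hat s$, and we are done. Otherwise multiply
each $v^j$ by $\theta/v^j(\hat s)\in(0,1]$. This does not change the $v^j$-moves. Now
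$v^j(\hat s)=\theta$ for all $j$. Put $v=\max_jv^j$. At least one $v^j$ was left unchanged,
so $v(s_0)\ge\alpha$. Call $j$ \emph{active} at $t$ if $v^j(t)=v(t)$.

\step{Aligning the credits}
Define
\[
Y^j=\sum_{i\in J\setminus\{j\}}X^i_{\hat s},\qquad
X_t=\conv\bigcup_{j\text{ active at }t}\bigl(X^j_t+Y^j\bigr).
\]
At $\hat s$ every $j$ is active, and all the sets $X^j_{\hat s}+Y^j$ are equal to
$\sum_iX^i_{\hat s}$. Thus $X_{\hat s}=X^j_{\hat s}+Y^j$ for \emph{every} $j$.

\step{Choosing a certificate}
Let $\preceq$ be an order that has to be passed at $s$. There is an index $j$, active at
$s$, such that $(v^j,X^j)$ passes $\preceq$ at $s$ and
\begin{equation}\label{eq:min}
\min\nolimits_\preceq X_s=\min\nolimits_\preceq X^j_s+y,
\qquad\text{where } y=\min\nolimits_\preceq Y^j.
\end{equation}
Indeed, if $s\ne\hat s$, some active $j$ satisfies~\eqref{eq:min} and every $j$ passes. If
$s=\hat s$, every $j$ is active and satisfies~\eqref{eq:min}, and some $j$ passes.

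\step{Translating its move}
Let $(x,u)$ be the move with which $(v^j,X^j)$ passes. Put $u'(t)=u(t)+y$ if $j$ is active
at $t$, and let $u'(t)$ be any point of $X_t$ otherwise. Then $u'(t)\in X_t$ for all $t$.
Condition (M1) holds for $v$, since
\[
\E_{s,x,b}[v]\ge\E_{s,x,b}[v^j]\ge v^j(s)=v(s).
\]
If $b$ is level with respect to $v$, this chain consists of equalities. Then $j$ is active
at every state of $\Supp\,\delta(s,x,b)$, and $b$ is level with respect to $v^j$. By (M2)
for $(x,u)$ and by~\eqref{eq:min},
\[
\E_{s,x,b}[u']=\E_{s,x,b}[u]+y\le\min\nolimits_\preceq X_s+\rwd(s).
\]
So $(v,X)$ passes $\preceq$ at $s$.

\step{Size}
The set $X^j_t+Y^j$ is a sum of at most $H$ polytopes with at most $H$ vertices each. Its
least element is determined by the signs of at most $H^3$ differences of vertices. By
Lemma~\ref{lem:orders}(2,4) it has at most $(H^3+1)^k$ vertices. Hence $X_t$ has at most
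$H(H^3+1)^k\le H^{5k}$ vertices.
\end{proof}

\begin{lemma}\label{lem:build}
Suppose that $N$ plans, each with $v(s_0)\ge\alpha$, together answer all profiles. Then some
strategy with at most $(Nn+1)^{k(5k)^n}$ memory states has value at least $\alpha$ at $s_0$
for $\MeanInf$.
\end{lemma}

\begin{proof}
At each state $t$, classify the orders by which of the vectors $u_s(t)-c(t)$ are
nonnegative, over all $s$ and all $N$ plans. There are at most $H_0=(Nn+1)^k$ classes. Put
$H_{i+1}=H_i^{5k}$, and enumerate the states as $t_1,\dots,t_n$. We prove by induction on
$i$:

\begin{quote}
For every choice of classes at $t_{i+1},\dots,t_n$, there is a certificate of size at most
$H_i$, with $v(s_0)\ge\alpha$, that passes all orders at $t_1,\dots,t_i$ and all orders of
the chosen class at each other state.
\end{quote}

For $i=0$, take a profile in the chosen classes and one of the plans that answers it. Let
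$X_t$ be the convex hull of $c(t)$ and the points $u_s(t)$, $s\in S$. It has at most
$n+1\le H_0$ vertices. For every order in the class chosen at $t$, its least element is
$c(t)$. So $(v,X)$ passes that order at $t$, with the move $(x_t,u_t)$.

For the step, fix classes at $t_{i+2},\dots,t_n$. The induction hypothesis gives one
certificate for each class at $t_{i+1}$. Apply Lemma~\ref{lem:merge} to these, with
$\hat s=t_{i+1}$ and $H=H_i$.

The case $i=n$ and Lemma~\ref{lem:play} give the strategy.
\end{proof}

To apply compactness, we view a profile as a single order. An order on $(\R^k)^S$ restricts
to an order on each of the $n$ blocks, hence to a profile, and every profile arises in this
way. The \emph{tuple of a plan} consists of the $n^2$ vectors $u_s(t)-c(t)$, each placed in
block $t$ and padded with zeros. A set of plans answers all profiles if and only if their
tuples cover $(\R^k)^S$.

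\begin{proof}[Proof of Theorem~\ref{thm:main}]
As $\MeanInf\subseteq\MeanSup$, it suffices to derive 2 from 1 for $\MeanSup$, and 1 for
$\MeanInf$ from 2.

\step{From a strategy to plans}
Let $\sigma$ have value at least $\alpha$, and take $v,Q,\kappa$ from
Lemma~\ref{lem:credit}. Then $v(s_0)\ge\alpha$. Fix a profile. If $v(s)>0$, choose
$q_s=(s,m)\in Q$ such that $\kappa(q_s)$ is least for $\preceq_s$, and put
$c(s)=\kappa(q_s)$ and $x_s=\sigma_n(q_s)$. If $v(s)=0$, choose $c(s)$ and $x_s$
arbitrarily. If $t\in\Supp\,\delta(s,x_s,b)$ for some level $b$, put
\[
u_s(t)=\sum_{m'}\sigma_u(q_s,t)(m')\,\kappa(t,m').
\]
Otherwise put $u_s(t)=c(t)$. By Lemma~\ref{lem:credit}, this is well defined and is a plan.
Each $u_s(t)$ is a convex combination of vectors $\succeq_tc(t)$, so the plan answers the
profile.

\step{From plans to a strategy}
If 2 holds, then by Lemma~\ref{lem:orders}(3) finitely many plans with $v(s_0)\ge\alpha$
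answer all profiles. Apply Lemma~\ref{lem:build}.

\step{The value}
Let $\beta=\val^{FM}(s_0)$. The first part shows that $\beta\le\val(\OO,s_0)$ for every
$\OO$. Suppose that the inequality is always strict. Then the plans with $v(s_0)>\beta$
answer all profiles, and so do finitely many of them. Lemma~\ref{lem:build} gives a
finite-memory strategy of value greater than $\beta$, a contradiction.
\end{proof}

\section{Complexity under Finite-Memory Strategies}

We derive a decision procedure from Theorem~\ref{thm:main}, prove a matching lower bound,
and then bound the memory.

\subsection{Upper bound}\label{sec:upper}

A plan is a tuple of polynomially many reals. Conditions (M1) and (M2), including the
condition of being level, are quantifier-free formulas of polynomial length. By
Lemma~\ref{lem:orders}(1), the second condition of Theorem~\ref{thm:main} reads:
\begin{quote}
for all orthogonal $k\times k$ matrices $(\Lambda_t)_{t\in S}$ there is a plan with
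$v(s_0)\ge\alpha$ in which every vector $\Lambda_t\,(u_s(t)-c(t))$ is lexicographically
nonnegative.
\end{quote}
This is a $\forall\exists$-sentence of polynomial length. For the value problem, add a
variable $\varepsilon>0$ to the universal block and replace $\alpha$ by
$\alpha-\varepsilon$. So all three problems are in $\AER$. If we leave $\alpha$ free and
eliminate the quantifiers, we obtain $\val^{FM}(s_0)$ as an algebraic number.

\subsection{Lower bound}

A \emph{box system} consists of integers $d\ge1$ and $R\ge2d$, and a set
$Z\subseteq[0,1]^R$ given by rational equations of degree at most two. Each $p\in Z$ defines
the box $\prod_{i=1}^d[p_i,p_{d+i}]$. The system is \emph{positive} if finitely many of
these boxes cover $[0,1]^d$.

\begin{lemma}\label{lem:box}
It is $\AER$-hard to decide whether a box system is positive.
\end{lemma}

\begin{proof}
By Schaefer and \v Stefankovi\v c~\cite[Corollaries~1.2 and~1.3]{SS24}, it is $\AER$-hard to
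decide sentences $\forall y\in[0,1]^d\ \exists z\in[0,1]^{d'}\ \varphi(y,z)$, where
$\varphi$ is built with $\wedge$ and $\vee$ from strict inequalities between arithmetic
terms. Write $\varphi$ as $f(y,z)>0$, for a term $f$ over $+,-,\times,\min,\max$. We can
compute an integer $L$, with polynomially many bits, that bounds the absolute value of every
subterm on the cube and satisfies $|f(y,z)-f(y',z)|\le L\|y-y'\|_1$ there.

Consider the boxes $[l,h]\subseteq[0,1]^d$, with $l\le h$, for which some $z$ satisfies
\[
f(l,z)\ge(L+1)\,\|h-l\|_1.
\]
They are the boxes of a system of polynomial size. To see this, introduce a variable for each
subterm and a slack variable for each inequality, all rescaled to $[0,1]$. The relation
$g=\max(a,b)$ is expressed by $(g-a)(g-b)=0$, $g\ge a$ and $g\ge b$, and $\min$ is similar.

If the sentence is true, then $\min_y\max_zf>0$ by compactness, and all cells of a fine
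enough grid are boxes of the system. Conversely, take a finite cover. Its boxes with $l\ne h$
cover all but finitely many points, and their union is closed, so they cover the cube. For
$y$ in such a box we have $f(y,z)\ge\|h-l\|_1>0$.
\end{proof}

\step{Key ideas}
We now simulate a box system by a game. The mixed action of $\ma$ encodes a point $p$. All
rewards have coordinate sum zero, so no credit can be wasted and (M2) becomes an equation.
Since $\ma$ does not see the action of $\mi$, a single distribution of credit has to satisfy
one bilinear equation for each such action. These equations force $p\in Z$.

\step{The game}
The dimension is $k=d+2$. Let $e_0,\dots,e_d$ be the differences between the first $d+1$ unit
vectors and the last one. They form a basis of the vectors with coordinate sum zero. Put
\[
(\lo_i,\hi_i)=
\begin{cases}
(e_0,e_0)&i=0,\\
(0,e_i)&1\le i\le d,\\
(e_{i-d},e_0)&d<i\le2d,\\
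(0,e_0)&2d<i\le R.
\end{cases}
\]
The states are:
\begin{itemize}
\item the initial state $s_0$ and a state $t_*$, both with reward $0$;
\item for $0\le i\le R$, states $t_i^+$ and $t_i^-$ with rewards $-\lo_i$ and $\hi_i$;
\item for $1\le i\le d$, two \emph{side states} with rewards $-e_i$ and $e_i-e_0$.
\end{itemize}
Every state other than $s_0$ leads surely to $s_0$.

A \emph{test} is an expression $\gamma(p,w)=\sum_{i=0}^R\gamma_i(p)\,w_i$ with affine
functions $\gamma_i$. We use the tests $w_i-p_iw_0$ for $1\le i\le R$. For each equation
$g(p)=0$ of the system, we also use one test with $\gamma(p,(1,p_1,\dots,p_R))=g(p)$.

At $s_0$, player $\ma$ has one action for each side state, which leads there whatever $\mi$
does. His other actions are $a_0,\dots,a_R$. Let $p^0=0$, and let $p^l$ be $R$ times the
$l$-th unit vector of $\R^R$. Against $a_l$, the actions of $\mi$ have the following effects:
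\begin{itemize}
\item $b_*$ leads to $t_*$;
\item $b_i$, for $0\le i\le R$, leads to $t_i^+$ and $t_i^-$ with probability $\frac12$ each;
\item $b_\gamma$, for each test $\gamma$, leads to each $t_i^\pm$ with probability
$\varepsilon\max(\pm\gamma_i(p^l),0)$, and to $t_*$ with the remaining probability.
\end{itemize}
Here $\varepsilon>0$ is a rational of polynomial size that makes these valid distributions.

For $x$ supported on $a_0,\dots,a_R$, let $p(x)=\sum_lx(a_l)\,p^l$. Every point of $[0,1]^R$
has this form. If a function $w$ on states satisfies $w(t_*)=0$ and $w(t_i^\pm)=\pm w_i$,
then, because the $\gamma_i$ are affine,
\begin{equation}\label{eq:test}
\E_{s_0,x,b_\gamma}[w]=\varepsilon\sum_{i=0}^R\gamma_i(p(x))\,w_i .
\end{equation}

\begin{lemma}\label{lem:gadget}
If the box system is positive, then some finite-memory strategy has value $1$ at $s_0$. If a
strategy with finite memory set $M$ has positive value at $s_0$, then at most $|M|$ boxes of
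the system suffice to cover $[0,1]^d$.
\end{lemma}

\begin{proof}
\emph{From a cover to plans.} Fix a profile, and let $\preceq$ be its order at $s_0$. We find
$x$ and vectors $w(t)$, for $t\ne s_0$, such that
\begin{equation}\label{eq:want}
\E_{s_0,x,b}[w]=0\ \text{ for all } b,\qquad w(t)+\rwd(t)\succeq0\ \text{ for all } t\neq s_0.
\end{equation}
This suffices by Theorem~\ref{thm:main}. Indeed, the profile is then answered by the plan with
$v=1$, $c(s_0)=0$, $x_{s_0}=x$, and $c(t)=w(t)$ and $u_t(s_0)=w(t)+\rwd(t)$ for $t\ne s_0$,
where all remaining $u_s(t)$ equal $c(t)$. We only need to define $w$ on the states that can
follow $x$. On the others we put $w(t)=-\rwd(t)$.

If some side state has reward $\succeq0$, go there and let $w=0$ at that state. Otherwise
$0\prec e_i\prec e_0$ for $1\le i\le d$. Let $0=r_0<r_1<\dots<r_\ell=1$ list the coordinates
of the corners of the boxes in a finite cover. For each $i$, choose $j$ with
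$r_je_0\preceq e_i\preceq r_{j+1}e_0$. These choices define a cell of a grid. A box of the
cover that contains the center of the cell contains the whole cell. The point $p\in Z$ that
defines this box therefore satisfies $\lo_i\preceq p_ie_0\preceq\hi_i$ for $0\le i\le R$,
where $p_0=1$. Take $x$ with $p(x)=p$, and put $w(t_*)=0$ and $w(t_i^\pm)=\pm p_ie_0$. All
tests vanish, so~\eqref{eq:test} gives~\eqref{eq:want}.

\step{From a strategy to equations}
Let $\sigma$ have positive value, and take $v,Q,\kappa$ from Lemma~\ref{lem:credit}. Every
other state leads to $s_0$, so by (a) the maximum of $v$ is $v(s_0)>0$. Start from a pair
$(s_0,m)\in Q$. By (a) and (b), all reachable pairs are in $Q$ and all actions are level
there. Let $C$ be a reachable bottom strongly connected component of $\GG_\sigma$.

Rewards have coordinate sum zero. So by~\eqref{eq:credit}, if a pair minimizes the coordinate
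sum of $\kappa$ over $C$, then so do all its successors. This sum is therefore constant on
$C$, and all inequalities~\eqref{eq:credit} are equalities on $C$.

\step{From equations to a cover}
Let $y\in(0,1)^d$, and let $\phi$ be a linear form with $\phi(e_0)=1$ and $\phi(e_i)=y_i$ for
$i\geq 1$. Among the pairs of $C$ with state $s_0$, choose $q$ that minimizes
$\phi(\kappa(q))$, and let $x=\sigma_n(q)$. For each state $t$ that can follow $x$, put
\[
w(t)=\sum_{m'}\sigma_u(q,t)(m')\,\phi\bigl(\kappa(t,m')-\kappa(q)\bigr).
\]
The equalities at $q$ give $\E_{s_0,x,b}[w]=0$ for all $b$. The equalities at the pairs
$(t,m')$ and the choice of $q$ give $w(t)\ge-\phi(\rwd(t))$.

In particular $w>0$ on side states and $w(t_*)\ge0$. So the action $b_*$ shows that $x$ is
supported on $a_0,\dots,a_R$ and that $w(t_*)=0$. The action $b_i$ then shows that
$w(t_i^\pm)=\pm w_i$ for a number $w_i$ with $\phi(\lo_i)\le w_i\le\phi(\hi_i)$. Thus $w_0=1$.
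Let $p=p(x)$. By~\eqref{eq:test} all tests vanish at $(p,w)$, so $w_i=p_i$ for $i\ge1$ and
$p\in Z$. The bounds on the $w_i$ say that the box of $p$ contains $y$.

As $y$ varies, at most $|M|$ points $p$ occur. Their boxes cover the open cube, and hence the
closed cube.
\end{proof}

Section~\ref{sec:upper} and Lemmas~\ref{lem:box} and~\ref{lem:gadget} together prove the
following.

\begin{theorem}\label{thm:complexity}
For concurrent stochastic games with objective $\MeanInf$ or $\MeanSup$, under finite public
memory with randomized updates, the value-strategy, almost-sure and value problems are
$\AER$-complete. The finite-memory value is a computable algebraic number. Hardness holds for
games with unobserved actions, even if the value is promised to be $0$ or $1$.
\end{theorem}

\subsection{Memory bounds}

\head{Lower bound}
Take $d=1$, $R=\ell+3$, and the equations
\[
p_3=\tfrac12,\qquad p_{i+1}=p_i^2\quad(3\le i<R),\qquad p_2-p_1=p_R.
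\]
The boxes are the subintervals of $[0,1]$ of length $2^{-2^\ell}$. The associated game has
three dimensions and $O(\ell)$ states and actions. By Lemma~\ref{lem:gadget}, $\ma$ wins it
almost surely with finite memory, and every finite-memory strategy of positive value has at
least $2^{2^\ell}$ memory states.

\head{Upper bound}
By Lemma~\ref{lem:build}, it remains to bound the number of plans. We need a quantitative form
of Lemma~\ref{lem:orders}(3).

\begin{lemma}\label{lem:effective}
Let $P$ be a family of $\ell$-tuples of vectors of $\R^K$, defined by an existential formula of
length $L\ge K\ell$ with integer coefficients. If $P$ covers $\R^K$, then so does a subfamily of
size $2^{2^{\poly(L)}}$.
\end{lemma}

\begin{proof}
We cover the sphere of leading vectors by balls, and within each ball we pass to a hyperplane.
The algebraic numbers that occur are controlled through their degrees and heights.

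\step{Small solutions}
Call a tuple $\theta$ of real algebraic numbers \emph{$(D,h)$-bounded}, for integers
$D,h\ge1$, if $[\mathbb Q(\theta):\mathbb Q]\le D$ and each entry has absolute logarithmic Weil
height at most $h$. We use two standard tools.
\begin{itemize}
\item A formula of length $\poly(L)$ with a bounded number of quantifier blocks is equivalent
to a quantifier-free formula whose integer polynomials have degree and coefficient bit-size
$2^{\poly(L)}$~\cite[Theorem~14.16]{BPR06}.
\item The height of a sum or product of two numbers is at most $\log2$ plus the sum of their
heights. The height of a root of a nonzero polynomial is at most $\log 2$ plus the sum of the
heights of the coefficients. A nonzero $(D,h)$-bounded number has absolute value at least
$e^{-Dh}$. See~\cite[Chapter~1]{BG06}.
\end{itemize}
They give an integer $E=2^{\poly(L)}$, which we take to be at least $4K$, with the following
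property for formulas $\psi$ as in the first item.
\begin{quote}
$(\star)$ If $\theta$ is $(D,h)$-bounded and $\psi(\theta,z)$ has a solution $z$, then it has
one such that $(\theta,z)$ is $(ED,Eh)$-bounded.
\end{quote}
Indeed, suppose first that $z$ is one variable. Eliminate the quantifiers, keeping $\theta$ and
$z$ free, and then substitute the value of $\theta$. The solution set is a union of points and
intervals delimited by roots of the resulting nonzero polynomials. So it contains a root, the
midpoint of two roots, a root $\pm1$, or $0$. This multiplies $D$ and $h$ by $2^{\poly(L)}$. If
$z$ is a tuple, choose its $\poly(L)$ entries one after the other, quantifying the remaining
ones existentially.

\step{Reducing the dimension}
Suppose that a family $P'$ covers a subspace $V\ne\{0\}$. For a unit vector $\lambda\in V$ and
$\rho>0$, define a family $P'[\lambda,\rho]$ in $V\cap\lambda^\perp$ as follows. Keep the tuples
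of $P'$ in which every vector $z$ satisfies $\lambda\cdot z=0$ or $\lambda\cdot z>\rho\|z\|$, and
replace the vectors of the second kind by $0$. Call $(\lambda,\rho)$ \emph{good} if
$P'[\lambda,\rho]$ covers $V\cap\lambda^\perp$. We make two observations.

First, every $\lambda$ has a good $\rho$. Take a finite covering subfamily of $P'$, and take
$\rho$ smaller than all positive ratios $\lambda\cdot z/\|z\|$ that occur in it. Any order on
$V\cap\lambda^\perp$ extends to an order on $V$ with leading vector $\lambda$. A tuple of the
subfamily that is nonnegative for this extension is kept, and remains nonnegative.

Second, suppose that some tuples of $P'[\lambda,\rho]$ cover $V\cap\lambda^\perp$, and choose for
each a tuple of $P'$ from which it comes. Then for every order on $V$ whose leading vector $\mu$
satisfies $\|\mu-\lambda\|\le\rho$, one of the chosen tuples is nonnegative. To see this,
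restrict the order to $V\cap\lambda^\perp$, and note that each replaced vector has
$\mu\cdot z\ge\lambda\cdot z-\rho\|z\|>0$.

\step{Choosing the balls}
Suppose that $V$ and $P'$ are defined by existential formulas of length $\poly(L)$ with
$(D,h)$-bounded parameters $\theta$. Consider the statement about $\varepsilon>0$:
\begin{quote}
for every unit vector $\mu\in V$ there is a good $(\lambda,\rho)$ with
$\|\mu-\lambda\|+\varepsilon\le\rho$.
\end{quote}
It holds for some $\varepsilon$, since finitely many of the open balls with center $\lambda$ and
radius $\rho/2$, for good $(\lambda,\rho)$, cover the sphere. Goodness is a
$\forall\exists$-property by Lemma~\ref{lem:orders}(1), so the statement has four quantifier
blocks. By $(\star)$ it holds for some $\varepsilon\ge e^{-E^2Dh}$, and therefore for
$\varepsilon=2^{-2E^2Dh}$.

Take the grid of mesh $\varepsilon/(2K)$ in $[-1,1]^K$. Every unit vector is within
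$\varepsilon/2$ of a grid point. For each grid point $g$ within $\varepsilon/2$ of a unit vector
of $V$, there is a good pair with $\|g-\lambda\|+\varepsilon/2\le\rho$. Apply $(\star)$ with
parameters $(\theta,g,\varepsilon)$ to choose this pair so that $(\theta,\lambda,\rho)$ is
$(ED,E^4Dh)$-bounded. We obtain at most $(4K/\varepsilon+1)^K$ good pairs whose closed balls of
radius $\rho$ cover the unit sphere of $V$.

\step{Counting}
Start from $P$ and $\R^K$, with $D=h=1$, and recurse on $P'[\lambda,\rho]$ for each chosen pair.
Each step adds $\poly(L)$ symbols to an existential formula, and the depth is $K$. So one $E$
serves throughout, and at every node $D\le E^K$ and $h\le E^{K(K+4)}$. Hence every node has at
most $2^{2^{\poly(L)}}$ children, and the number of leaves has a bound of the same form. At a leaf
$V=\{0\}$, and one tuple covers. By the second observation, these tuples lift to a covering
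subfamily of $P$.
\end{proof}

The tuples of the plans with $v(s_0)\ge\alpha$ are defined by an existential formula of polynomial
length. If finite memory achieves $\alpha$, they cover $(\R^k)^S$ by Theorem~\ref{thm:main}. By
Lemma~\ref{lem:effective} we may then take $N$ doubly exponential in Lemma~\ref{lem:build}, and
$(Nn+1)^{k(5k)^n}$ is still doubly exponential.

\begin{theorem}\label{thm:memory}
Under finite public memory with randomized updates, every positive instance of size $L$ of the
value-strategy problem has a witness with $2^{2^{\poly(L)}}$ memory states. There are
three-dimensional games with unobserved actions, of size polynomial in $\ell$, that are won almost
surely with finite memory, and in which every strategy with fewer than $2^{2^\ell}$ memory states
has value~$0$.
\end{theorem}

\section{Infinite-Memory Strategies with Bounded Deficit}

In deterministic turn-based games, finite memory wins exactly when the accumulated reward can be
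kept bounded from below~\cite{VCDHRR15}. With randomness the accumulated reward may behave like a
random walk, so the bound has to be taken in expectation.

A strategy $\sigma$, with finite or infinite memory, has \emph{bounded deficit} from $s_0$ if there
is a constant $C$ such that
\[
\E^{\sigma,\pi}_q\Bigl[\sum_{i<\tau}\rwd_j(s_i)\Bigr]\ge-C
\]
for every pair $q$ reachable from $(s_0,m_0)$ in $\GG_\sigma$, every strategy $\pi$, every bounded
stopping time $\tau$, and every dimension $j$. Here the sum is over the states of the play from $q$.
Such a strategy may use infinitely many mixed actions, and rounding them would in general create a
negative drift. Nevertheless finitely many always suffice.

\begin{theorem}\label{thm:deficit}
In every concurrent stochastic game, some finite-memory strategy (public memory, randomized updates)
has value $1$ at $s_0$ if and only if some strategy has bounded deficit from $s_0$.
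\end{theorem}

\begin{proof}
\emph{Finite memory gives bounded deficit.} Let $\sigma$ be a finite-memory strategy of value $1$. In
Lemma~\ref{lem:credit} we have $(s_0,m_0)\in Q$ and $v(s_0)=1$. By (a) and (b), all reachable pairs are
in $Q$ and all actions are level there. By~\eqref{eq:credit}, along a play $q_0q_1\cdots$ the process
$\kappa_j(q_T)-\sum_{i<T}\rwd_j(s_i)$ is a supermartingale. As $\kappa$ is bounded, optional stopping
gives the constant $C$.

\step{Compact sets of credits}
Conversely, let $\sigma$ have bounded deficit. For each reachable pair $q$, put
\[
\kappa_j(q)=\sup_{\pi,\tau}\ \E^{\sigma,\pi}_q\Bigl[-\sum_{i<\tau}\rwd_j(s_i)\Bigr]\in[0,C].
\]
Then~\eqref{eq:credit} holds for every $b$. Indeed, $\mi$ can play $b$, continue almost optimally from
finitely many successors of total probability close to $1$, and stop at the others.

Let $W$ be the set of states of the reachable pairs, and let $v$ be its indicator function. For
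$s\in W$, let $X_s$ be the closure of the set of credits $\kappa(s,m)$ of reachable pairs. For
$s\notin W$, let $X_s=\{0\}$. These sets and their convex hulls are compact.

\step{Passing to the limit}
Every reachable pair $q=(s,m)$ gives a pair $(x,u)$ as follows. Let $x=\sigma_n(q)$. If $t$ can follow
$x$, let $u(t)$ be the mean of $\kappa(t,\cdot)$ under $\sigma_u(q,t)$, and otherwise let $u(t)$ be any
point of $X_t$. With $c=\kappa(q)$ we then have, for all $t$ and $b$,
\[
u(t)\in\conv X_t,\qquad\E_{s,x,b}[v]=1,\qquad\E_{s,x,b}[u]\le c+\rwd(s).
\]
These conditions are closed in $(c,x,u)$, and $(x,u)$ ranges over a compact set. So for $s\in W$ they
can be satisfied for every $c\in X_s$.

Given a profile, put $c(s)=\min_{\preceq_s}X_s$, which exists by Lemma~\ref{lem:orders}(2). For
$s\in W$ choose $(x_s,u_s)$ as above for the credit $c(s)$. For $s\notin W$ take any $x_s$, and
$u_s=c$. This is a plan with $v(s_0)=1$. It answers the profile because $u_s(t)\in\conv X_t$.
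Theorem~\ref{thm:main} now gives a finite-memory strategy of value $1$.
\end{proof}

\section{Conclusion}

Synthesis with finite public memory and randomized updates, for generalized mean-payoff objectives, is
decidable in all finite concurrent stochastic games. It is $\AER$-complete, and the worst-case memory is
doubly exponential. The upper bounds rest on one fact: an adversary who defeats all finite controllers can
show it by naming one order per state.

Three questions are not settled here. The first is the exact complexity for concurrent games in which all
actions are observed, where our upper bound applies but our reduction does not. The second is decidability
when updates must be deterministic, since Lemma~\ref{lem:play} uses randomized ones. The third is
decidability when the memory is hidden from $\mi$, where the proof of Lemma~\ref{lem:credit} no longer
applies.

\end{document}
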